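# A Weak Law of Large Numbers for Rare Events in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We condition $T$ independent trials from a positive distribution $p$ on a finite set on the event that every $n$ consecutive trials have their empirical distribution in $\Lambda$. Here $\Lambda$ is closed and convex, has nonempty interior and excludes $p$, and $n\to\infty$ with $T/n^{4/3}\to\infty$. Nearly all windows then approach the minimum relative entropy distribution $\nu^*$, and the exponent of the event exceeds the minimum relative entropy by a term of exact order $n^{-2/3}$. If $\Lambda$ has only one supporting hyperplane at $\nu^*$, this term is asymptotic to $\frac12(3\pi\sigma/n)^{2/3}$, where $\sigma^2$ is the variance of $\ln(\nu^*/p)$ under $\nu^*$. In that case the rescaled excess relative entropies of adjacent windows, sampled along the sequence, are distributed in the limit as consecutive eigenvalue spacings of the Gaussian unitary ensemble.

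---

Brown and Smith [1986] gave relative entropy minimization a meaning in terms of frequencies. If one large sample from $p$ is known to have its empirical distribution in a convex set $\Lambda$, then that distribution is very likely to be near the point of $\Lambda$ closest to $p$ in relative entropy. A constraint on frequencies, however, is often a standing one, which holds wherever in a long record the sample is taken. Examples include a moving sum that never crosses its alarm level (Glaz, Naus and Wallenstein [2001]), a memory that may not be rewritten too often in any period (Qin, Yaakobi and Siegel [2013]), and a signal that must deliver enough energy in every period (Immink and Cai [2020]).

This paper asks what is observed under a standing constraint, for finitely many outcomes and a record much longer than the $4/3$ power of the window length $n$. To first order the answer is still the minimum relative entropy distribution. At the next order the overlapping windows push one another away from the boundary of $\Lambda$. If that boundary is smooth at the minimizer, we find both the cost of this repulsion and the law of the resulting displacement. The cost depends on $p$ and $\Lambda$ through a single variance. The law, after scaling, does not depend on them at all: it is the Gaudin–Mehta spacing law of random matrix theory. We also show that the formula for the cost fails for records of length $o(n^{4/3})$.

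## 1. Relative Entropy Minimization under a Standing Constraint

Let $X_1,\dots,X_T$ be independent trials with distribution $p=(p_0,\dots,p_m)>0$, and let $S$ be the simplex of distributions on $\{0,\dots,m\}$. Throughout, $\Lambda$ is a closed convex subset of $S$ with nonempty interior in $S$, and $p\notin\Lambda$. With $I(\nu,p)=\sum_i\nu_i\ln(\nu_i/p_i)$, put

$$\nu^*=\operatorname*{argmin}_{\nu\in\Lambda}I(\nu,p),\qquad I^*=I(\nu^*,p),\qquad \sigma^2=\sum_i\nu_i^*\Big(\ln\frac{\nu_i^*}{p_i}-I^*\Big)^2 .$$

We have $\nu^*>0$, because $\Lambda$ contains a positive point and $x\ln x$ has slope $-\infty$ at $0$. We have $\sigma>0$ because $\nu^*\ne p$. By first order optimality, $\Lambda$ lies in the half-space $\sum_i(\nu_i-\nu_i^*)\ln(\nu_i^*/p_i)\ge0$. We call $\Lambda$ *smooth at* $\nu^*$ if it has no other supporting half-space at $\nu^*$ within the affine hull of $S$. This always holds when $\Lambda$ is given by one linear inequality or has a differentiable boundary.

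For $0\le t\le T-n$, let $V_t$ be the empirical distribution of the window $X_{t+1},\dots,X_{t+n}$. The standing constraint is the event

$$A=\{V_t\in\Lambda\text{ for all }0\le t\le T-n\}.$$

Set $h=(n/\sigma)^{1/3}$. We shall study the rescaled excess exponent of $A$ and the rescaled excess relative entropy of a window,

$$\Delta=h^2\Big(-\frac1T\ln P(A)-I^*\Big),\qquad D_t=h^2\big(I(V_t,p)-I^*\big).$$

Limits are taken as $n\to\infty$, with $p$ and $\Lambda$ fixed and $T=T(n)\ge2n$. Two constants recur:

$$\gamma=(\pi^2/3)^{1/3},\qquad c=\tfrac12(3\pi)^{2/3}.$$

The function $u+\pi^2/(6u^2)$ on $u>0$ has minimum value $c$, attained only at $u=\gamma$.

Let $\zeta_1,\zeta_2,\dots$ be the successive gaps following a typical point of the determinantal point process with kernel $\sin\pi(x-y)/\pi(x-y)$. These are the limiting bulk spacings of the Gaussian unitary ensemble. Each has mean one and the Gaudin–Mehta distribution (Mehta [2004]).

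The conditional limit theorems of Vasicek [1980], Van Campenhout and Cover [1981] and Csiszár [1984] constrain a single empirical distribution. So do their refinements by Dembo and Zeitouni [1996] and by Chaintron, Conforti and Reygner [2024]. For one window and one linear inequality, the correction to $I^*$ is asymptotic to $(\ln n)/2n$ (Bahadur and Ranga Rao [1960]).

For moving sums, Shepp [1971] and Naus [1974] cut the record into pieces of one window length and observed that the constraint orders the resulting paths. We use the same device. For Brownian or Bernoulli increments it leads, through Karlin and McGregor [1959], to determinants whose size grows with $T/n$. The resulting exponent has been studied by numerical approximation (Noonan and Zhigljavsky [2019]). We know of no earlier determination of the $n^{-2/3}$ term or of the conditional law of $D_t$, even for two outcomes.

The treatment of ordered particles as free fermions is due to Girardeau [1960]. The balance between pressure and repulsion that produces $c$ is familiar in physics from Pokrovsky and Talapov [1979]. Ioffe, Velenik and Wachtel [2018] obtained cube root scaling for a fixed number of ordered walks under an area penalty. Sine kernel limits for nonintersecting walks were proved by Gorin and Petrov [2019] for Bernoulli steps, and by Baik and Suidan [2007] for general steps when the number of walks grows slowly. In our problem the number of paths may grow arbitrarily fast, each path starts where the previous one ends, and there is in general no determinantal formula.

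## 2. Ordered Particles under Pressure

We begin with an inequality for $K$ ordered points on a line. It says that a state of nearly minimal energy has nearly the spacings $\gamma\zeta_1,\gamma\zeta_2,\dots$.

Call $\varphi:[0,\infty)^r\to[-1,1]$ a *test function* if it is Lipschitz and $E\varphi(\gamma\zeta_1,\dots,\gamma\zeta_r)=0$. For a finite configuration $x_1\le\dots\le x_K$, put

$$\Phi(x)=\sum_{a=1}^{K-r}\varphi(x_{a+1}-x_a,\dots,x_{a+r}-x_{a+r-1}).$$

Inserting or deleting a point changes $\Phi$ by at most $2r+1$.

On an interval $(0,\ell)$ let $e_j(x)=(2/\ell)^{1/2}\sin(\pi jx/\ell)$. For a set $J=\{j_1<\dots<j_K\}$ of positive integers let $\Psi_J(x)=\det[e_{j_a}(x_b)]$. These functions form an orthonormal basis of Dirichlet eigenfunctions of $-\frac12\nabla^2$ on $\{0<x_1<\dots<x_K<\ell\}$, with eigenvalues $(\pi^2/2\ell^2)\sum_a j_a^2$. The law $P_J$ with density $\Psi_J^2$ is the determinantal point process with projection kernel $\sum_{j\in J}e_j(x)e_j(y)$. We use three published facts about it.

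(F1) If $J'\subset J$, then $P_{J'}$ and $P_J$ can be coupled so that the first configuration is contained in the second (Goldman [2010], Lyons [2014]).

(F2) If a function $F$ of finite configurations changes by at most one when a point is inserted or deleted, then $P_J(|F-E_JF|\ge z)\le5\exp\{-z^2/(16(z+2K))\}$ (Pemantle and Peres [2014], Section 3).

(F3) If $J=\{1,\dots,K\}$, $\ell=\gamma K$ and $\varphi$ is a test function, then $E_J\Phi=o(K)$. Indeed, the points $\pi x_a/\ell$ are the eigenangles of a Haar distributed matrix in $USp(2K)$, and the mean empirical law of $r$ consecutive normalized spacings converges to the law of $(\zeta_1,\dots,\zeta_r)$ (Katz and Sarnak [1999], Chapter 1).

Let $\Omega_K=\{x\in\mathbb R^K:x_1<\dots<x_K\}$.

**Lemma 1:** Let $\varphi$ be a test function and $0<\varepsilon<1$. For every sufficiently small $\lambda>0$ there is a $K_0$ such that, for $K\ge K_0$ and all real $\Psi\in C_c^\infty(\Omega_K)$,

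$$\int\tfrac12|\nabla\Psi|^2+(x_K-x_1-\lambda\Phi)\Psi^2\,dx\ \ge\ (c-\lambda\varepsilon)K\int\Psi^2dx .$$

**Proof:** We first confine the points to an interval by the usual localization formula. Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$, and put $\Psi_{ij}=\chi(x_1-i)\chi(x_K-j)\Psi$. Then

$$\sum_{i,j}\Psi_{ij}^2=\Psi^2,\qquad \sum_{i,j}|\nabla\Psi_{ij}|^2\le|\nabla\Psi|^2+C\Psi^2,$$

with $C$ an absolute constant. On the support of $\Psi_{ij}$ all points lie in $(i-1,j+1)$, an interval of length at most $x_K-x_1+4$. For large $K$ these constants are absorbed by $\lambda\varepsilon K/2$. It therefore suffices to prove

$$\mathcal E+\ell-\lambda\int\Phi\Psi^2\ \ge\ (c-\lambda\varepsilon/2)K,\qquad\text{where }\mathcal E=\int\tfrac12|\nabla\Psi|^2,\tag{1}$$

for every $\ell>0$ and every normalized $\Psi$ supported in $\{0<x_1<\dots<x_K<\ell\}$.

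Expand $\Psi=\sum_J\beta_J\Psi_J$. Put $w(J)=\sum_a(j_a-a)$ and $\bar w=\sum_J\beta_J^2w(J)$. The sequence $j_a-a$ is nonnegative and nondecreasing, so Chebyshev's sum inequality gives

$$\sum_aj_a^2\ge\sum_aa^2+2\sum_aa(j_a-a)\ge K^3/3+Kw(J).$$

With $u=\ell/K$ it follows that

$$\frac{\mathcal E+\ell}{K}\ \ge\ u+\frac{\pi^2}{6u^2}+\frac{\pi^2\bar w}{2u^2K^2}\ \ge\ c.\tag{2}$$

If the left side is at least $c+\lambda$, then (1) holds because $|\Phi|\le K$. Otherwise (2) gives $|u-\gamma|\le C\sqrt\lambda$ and $\bar w\le C\lambda K^2$, and it remains to show that $\int\Phi\Psi^2\le\varepsilon K/2$.

Let $\eta=\lambda^{1/4}$ and $\mathcal J=\{J:w(J)\le\eta^2K^2\}$. By Markov's inequality, $\sum_{J\notin\mathcal J}\beta_J^2\le C\eta^2$. The numbers $j_a-a$ form a partition of $w(J)$ that determines $J$. The number of partitions of size at most $W$ is at most $\inf_{s>0}e^{sW+\pi^2/(6s)}\le e^{3\sqrt W}$. Hence $|\mathcal J|\le e^{3\eta K}$.

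Let $J_0=\{1,\dots,K\}$. If $J$ has $d$ elements outside $J_0$, then $w(J)\ge d^2$, so $d\le\eta K$ for $J\in\mathcal J$. Comparing both $J$ and $J_0$ with $J\cap J_0$ by (F1), we obtain

$$|E_J\Phi-E_{J_0}\Phi|\le2(2r+1)\eta K .$$

Since $\varphi$ is Lipschitz and the gaps sum to at most $\ell$, rescaling the interval to length $\gamma K$ changes $\Phi$ by at most $C_\varphi|u-\gamma|K$. By (F3), therefore, $|E_J\Phi|\le\varepsilon K/8$ for all $J\in\mathcal J$, once $\lambda$ is small and $K$ is large.

Let $\mathcal B=\{|\Phi|>\varepsilon K/4\}$. By (F2), $P_J(\mathcal B)\le5e^{-\kappa K}$ for $J\in\mathcal J$, where $\kappa>0$ depends only on $\varepsilon$ and $r$. The triangle and Cauchy–Schwarz inequalities give

$$\|1_{\mathcal B}\Psi\|_2\le\sum_{J\in\mathcal J}|\beta_J|\,P_J(\mathcal B)^{1/2}+C\eta\le\big(5e^{(3\eta-\kappa)K}\big)^{1/2}+C\eta .$$

For small $\lambda$ and large $K$ the square of this is at most $\varepsilon/4$. Then $\int\Phi\Psi^2\le\varepsilon K/4+K\|1_{\mathcal B}\Psi\|_2^2\le\varepsilon K/2$. ■

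## 3. The Probability of a Standing Constraint

Let $Q$ be the law of independent trials from $\nu^*$. Choose $f=(f_1,\dots,f_m)$ so that $1,f_1,\dots,f_m$ is an orthonormal basis of $L^2(\nu^*)$ and $f_1=(\ln(\nu^*/p)-I^*)/\sigma$. Under $Q$, the sum $Z_t=\sum_{s\le t}f(X_s)$ is a random walk in $\mathbb R^m$ whose steps are bounded and have mean zero and identity covariance. Let $Y_t$ be its first coordinate, and put

$$G_t=(g_t,G_t^\perp)=\frac{Z_{t+n}-Z_t}{h},\qquad L=\frac n{h^2}=\sigma h,\qquad N=\frac T{h^2}.$$

Here $g_t$ is the first coordinate of $G_t$. On $A$, every $g_t$ is nonnegative. Since $dP/dQ=e^{-TI^*-\sigma Y_T}$,

$$E_Q[e^{-\sigma Y_T};A]=e^{-N\Delta},\qquad P(\,\cdot\mid A)=e^{N\Delta}E_Q[e^{-\sigma Y_T};\,\cdot\cap A].\tag{3}$$

Write $\nu(f)=\sum_i\nu_if(i)$. We have $I(\nu,p)-I^*=\sigma\nu(f_1)+I(\nu,\nu^*)$ and $0\le I(\nu,\nu^*)\le\sum_i(\nu_i-\nu_i^*)^2/\nu_i^*=|\nu(f)|^2$. As $V_t(f)=hG_t/n$, this gives

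$$g_t\le D_t\le g_t+|G_t|^2/L^2.\tag{4}$$

Let $\Lambda'$ be the image of $\Lambda$ under $\nu\mapsto\nu(f)$. It is a convex body containing $0$, and $V_t\in\Lambda$ exactly when $G_t\in(n/h)\Lambda'$. The sets $s\operatorname{int}\Lambda'$ increase with $s$ to an open cone $\Gamma$. Consequently, *for large $n$ the event $A$ occurs whenever all $G_t$ lie in a given compact subset of $\Gamma$.* If $\Lambda$ is smooth at $\nu^*$, then $\Gamma=\{z:z_1>0\}$.

We arrange the trials in rows, row $j$ consisting of trials $jn+1,\dots,(j+1)n$. Fix an integer $K$ and a number $\tau>2$. Cut every row in the same way into $\lfloor n/(\tau h^2+1)\rfloor$ *segments* whose lengths differ by at most one. Each length $d$ satisfies $d\ge\tau h^2$ and $d/(\tau h^2)\to1$. A *band* is a set of $K$ consecutive rows. A *cell* consists of the $K$ segments that occupy the same position in the rows of a band.

If the $a$-th segment of a cell consists of trials $t_a+1,\dots,t_a+d$, then $t_{a+1}=t_a+n$. Define

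$$b_a(s)=(y_a(s),b_a^\perp(s))=\frac{Z_{t_a+\lfloor sd/\tau\rfloor}-Z_{t_a}}h,\qquad0\le s\le\tau,$$

and $y=(y_1,\dots,y_K)$. Under $Q$, disjoint cells are independent. By Donsker's theorem, $b_1,\dots,b_K$ converge in law to independent standard Brownian motions in $\mathbb R^m$. The convergence is uniform over cells, since only two lengths occur.

For a test function $\varphi$, put

$$\Theta_\varphi=\frac1T\sum_{t=0}^{T-rn}\Big[\varphi(g_t,g_{t+n},\dots,g_{t+(r-1)n})+\min\big(1,|G_t^\perp|/L\big)\Big].$$

**Lemma 2:** Suppose $T/n^{4/3}\to\infty$. For every test function $\varphi$ and $0<\varepsilon<1$ there is a $\lambda\in(0,1)$ such that

$$\limsup\frac1N\ln E_Q\big[e^{-\sigma Y_T+\lambda N\Theta_\varphi};A\big]\le-c+3\lambda\varepsilon .$$

**Proof:** Choose $\lambda\le\varepsilon/(8m)$ small enough for Lemma 1, and then $K\ge\max(K_0,r/\varepsilon)$. Let $U(x)=x_K-x_1-\lambda\Phi(x)$. This is a Lipschitz function of the gaps of $x$, and $U\ge-K$.

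*Step 1: spreading the weight over the windows.* Let $B=\lceil L\rceil$, so that $Bn=o(T)$. On $A$ we have $Y_T\ge Y_{T-jn}-Y_{jn}$ for $0\le j<B$. Telescoping gives

$$\sum_{i=0}^{n-1}\big(Y_{T-jn-i}-Y_{jn+i}\big)=h\sum_{t=jn}^{T-(j+1)n}g_t .$$

Average over $j<B$, and use $g_t\ge0$ and $\sigma h/n=h^{-2}$. We find that on $A$

$$\sigma Y_T\ge h^{-2}\sum_{t=Bn}^{T-Bn}g_t-R,\tag{5}$$

where

$$R=\frac\sigma{Bn}\sum_{j=0}^{B-1}\sum_{i=0}^{n-1}\big(Y_{T-jn-i}-Y_{T-jn}-Y_{jn+i}+Y_{jn}\big).$$

The variable $R$ is a linear combination of the $f_1(X_s)$ over the first and last $Bn$ trials, with coefficients at most $\sigma/B$ in absolute value. Hoeffding's lemma gives

$$\ln E_Qe^{2R}=O(n/B)=O(h^2)=o(N),\tag{6}$$

because $h^4=o(T)$.

*Step 2: separating the cells.* Fill the trials $Bn+1,\dots,T-Bn$ with as many consecutive bands as possible. They contain all but $o(T)$ of the trials and form $(1+o(1))N/(K\tau)$ cells, which are independent of $R$.

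The starting heights of the paths in a cell depend on other cells, and also on the cell itself. We remove this dependence by maximizing over them. Define

$$F(y)=\sup_x\exp\Big\{-\int_0^\tau U(x+y(s))\,ds\Big\},$$

where the supremum is over all *admissible* $x\in\mathbb R^K$, meaning that $x+y(s)\in\overline\Omega_K$ for all $s\le\tau$.

On $A$, the true heights $x_a=Y_{t_a}/h$ are admissible. The gaps of $x+y(i\tau/d)$ are then $g_{t_a+i}$ for $a<K$, and

$$h^{-2}\sum_{i=0}^{d-1}U\big(x+y(i\tau/d)\big)=\frac d{\tau h^2}\int_0^\tau U(x+y(s))\,ds\ge-\ln F(y)-o(1).$$

The error is uniform, because $U\ge-K$ and $1\le d/(\tau h^2)\to1$. Now sum over cells. The terms $x_K-x_1$ use each $g_t$ in (5) at most once. The terms $\Phi$ account for all but $(r/K+o(1))T$ of the values of $\varphi$ in $\Theta_\varphi$.

Next let $\|b^\perp\|=\sup_s|b^\perp(s)|$. For a window inside the bands, $|G_t^\perp|$ is at most the sum of $2\|b^\perp\|$ over the segments that meet it. A segment meets at most $2n$ windows, and $h^2L=n$. Hence

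$$h^{-2}\sum_t\min(1,|G_t^\perp|/L)\le4\sum_{\text{segments}}\|b^\perp\|+o(N).$$

Together these bounds give, on $A$,

$$e^{-\sigma Y_T+\lambda N\Theta_\varphi}\le e^{R+(\lambda\varepsilon+o(1))N}\prod_{\text{cells}}F(y)\,e^{4\lambda\sum_a\|b_a^\perp\|}.\tag{7}$$

The factors on the right are independent under $Q$.

*Step 3: one cell.* We have $F\le e^{K\tau}$. Also $F$ is continuous in the uniform norm. Indeed, if $x$ is admissible for $y$ and each coordinate of $y'$ is within $\delta$ of that of $y$, then $(x_a+2\delta a)_a$ is admissible for $y'$, and the gaps change by at most $4\delta$. The exponential factors in (7) are uniformly integrable by the inequalities of Doob and Hoeffding. So the expectation of each cell factor converges to its value for Brownian motion.

For Brownian motion, $y$ and the $b_a^\perp$ are independent. The reflection principle gives $Ee^{4\lambda\|b_a^\perp\|}\le(4e^{8\lambda^2\tau})^{m-1}$.

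To bound $EF$, take an admissible $x$ and enlarge each of its gaps by an amount in $(0,1/\tau)$. The path then stays in the open set $\Omega_K$, and $\int_0^\tau U$ changes by a bounded amount. Thus, with constants $C$ that may depend on $K$ and $\varphi$ but not on $\tau$,

$$F(y)\le C\tau^{K-1}\int_{\sum x_a=0}1\{x+y(s)\in\Omega_K\text{ for all }s\le\tau\}\,e^{-\int_0^\tau U(x+y(s))ds}\,dx .$$

Let $H=-\frac12\nabla^2+U$ on $\Omega_K\cap\{\sum x_a=0\}$, with Dirichlet boundary conditions. By the Feynman–Kac formula, the last integral has expectation $\int e^{-\tau H}1\,dx$. The spectrum of $H$ is bounded below by $(c-\lambda\varepsilon)K$. This follows from Lemma 1 on multiplying a trial function by a slowly varying function of $\sum x_a$.

The function $\psi=e^{-H}1$ is at most $Ce^{-(x_K-x_1)}$, so it is square integrable. By the symmetry of the semigroup,

$$\int e^{-\tau H}1\,dx=\langle\psi,e^{-(\tau-2)H}\psi\rangle\le Ce^{-\tau(c-\lambda\varepsilon)K}.$$

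Taking expectations in (7) and using (6), we see that the upper limit in the lemma is at most

$$\lambda\varepsilon-(c-\lambda\varepsilon)+8m\lambda^2+\frac{\ln(C\tau^{K-1})}{K\tau}.$$

Since $8m\lambda\le\varepsilon$, letting $\tau\to\infty$ completes the proof. ■

The matching lower bound confines each band to a strip of its own.

**Lemma 3:** If $\Lambda$ is smooth at $\nu^*$ and $T/n\to\infty$, then $\limsup\Delta\le c$.

**Proof:** Fix $K$, $\tau$ and $\delta>0$. Cover the trials by bands, starting at row $0$ and adding fewer than $Kn$ extra trials at the end. Form the paths $b_a$ from

$$\tilde Z_t=Z_t-(\gamma+3\delta)\frac{ht}n(1,0,\dots,0)$$

in place of $Z_t$. This changes them by $O(d/n)=o(1)$, so their Brownian limit is unaffected.

Let $x_a^\circ=(a-\frac12)\gamma$. Given a prescribed sign for each of the $Km$ coordinates, call a cell *good* if:

1. $x^\circ+y(s)$ stays in $\{0<x_1<\dots<x_K<K\gamma\}$, and $|y_a(\tau)|<\delta/K$ for all $a$;
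2. every coordinate of every $b_a^\perp$ stays in $(-\sqrt\tau,\sqrt\tau)$;
3. every coordinate of every $b_a(\tau)$ has its prescribed sign.

The lowest Dirichlet eigenvalue of the domain in the first condition is $\mathcal E_K=\pi^2\sum_{a\le K}a^2/(2K^2\gamma^2)$, and its eigenfunction is positive. Use the eigenfunction expansion for $y$, and Brownian scaling for the other coordinates. For large $\tau$ and any signs, the Brownian probability of a good cell is then at least $2\kappa e^{-\tau\mathcal E_K}$, where $\kappa>0$ does not depend on $\tau$. The conditions are open, so the $Q$-probability is at least $\kappa e^{-\tau\mathcal E_K}$ for large $n$.

Examine the cells band by band, and from left to right within a band. For each $a\le K$, keep the running total of $b_a(\tau)$ over all cells examined so far. Prescribe for each coordinate in the next cell the sign opposite to that of its running total, choosing either sign if the total is zero. The probability that all cells are good is at least

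$$\big(\kappa e^{-\tau\mathcal E_K}\big)^{(1+o(1))N/(K\tau)}.$$

Suppose they are all good. Every running total then has first coordinate at most $\delta/K$, and other coordinates at most $\sqrt\tau$, in absolute value. The value of $\tilde Z/h$ at the start of the $a$-th segment of a cell is a sum of $K$ running totals. Those with index less than $a$ are taken at the end of the current band, those with index greater than $a$ at its beginning, and the $a$-th just before the current cell. The first coordinate of this value is therefore at most $\delta$ in absolute value. It also follows that $\tilde Z_t/h$ is bounded for all $t$, by a constant independent of $n$ and $T$.

Within a band, $y_{a+1}(s)-y_a(s)>-\gamma$. The same bound holds between the last row of one band and the first row of the next, since $y_K<\gamma/2$ and $y_1>-\gamma/2$ in every cell. Restoring the drift, we obtain

$$g_t>-\gamma-2\delta+(\gamma+3\delta)=\delta\qquad\text{for all }t.$$

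So all $G_t$ lie in a fixed compact subset of $\Gamma=\{z_1>0\}$, and $A$ occurs when $n$ is large. Moreover $\sigma Y_T\le(\gamma+3\delta)N+O(L)$, and $L=o(N)$. By (3),

$$\limsup\Delta\le\gamma+3\delta+\frac{\mathcal E_K}K-\frac{\ln\kappa}{K\tau}.$$

Let $\tau\to\infty$, then $K\to\infty$ and $\delta\to0$. The right side tends to $\gamma+\pi^2/(6\gamma^2)=c$. ■

A cruder confinement, of the kind used by Mogulskii [1974], covers sets with corners and also short records.

**Lemma 4:** Let $T\ge2n$, with $\Lambda$ not necessarily smooth. Then $\limsup\Delta<\infty$. If in addition $T/n^{4/3}\to0$, then $\limsup\Delta\le0$.

**Proof:** Distances in this proof are in the maximum norm. Choose $v$ with $v+[-1,1]^m\subset\Gamma$. Let $z(t)$ be a deterministic curve whose increments are uniformly $o(1/h)$. Call a run of between $\rho^2h^2$ and $2\rho^2h^2$ trials a *$\rho$-stretch*.

By Donsker's theorem there is a $\kappa>0$, depending only on $m$, with the following property for each fixed $\rho$ and large $n$. With probability at least $\kappa$, the increment of $Z-z$ along a $\rho$-stretch stays below $\rho h$ and ends in a prescribed orthant. Choose the orthant opposite to the initial value of $Z-z$. Then a walk that starts within $\rho h$ of $z$ stays within $2\rho h$ of it and ends within $\rho h$ of it.

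For the first claim take $z(t)=4htv/n$, and divide the record into at most $N$ stretches with $\rho=1$. With probability at least $\kappa^N$, every $G_t$ lies in $4(v+[-1,1]^m)$ and $\sigma Y_T\le CN$. Now apply (3).

For the second claim fix $\rho<1/2$, and put

$$\omega(t)=\min\Big(1,\frac{\operatorname{dist}(t,\ n\mathbb Z\cup(T+n\mathbb Z))}{\rho^3n}\Big),\qquad z(t)=\Big(4\rho+\frac{4\omega(t)}\rho\Big)\frac{ht}nv .$$

The function $\omega$ has period $n$ and vanishes at $0$ and $T$. The increments of $z$ are $O(hT/n^2)=o(1/h)$.

Divide the record into $(1/\rho)$-stretches, of which there are at most $\rho^2N$. Call one *narrow* if it contains a time with $\omega<1$. For large $n$ the narrow stretches cover at most $9\rho^3T$ trials. Subdivide them into at most $9\rho N$ $\rho$-stretches.

Steer the walk as above on each stretch, with one exception. On a wide stretch that precedes a narrow one, require the walk to stay within $2h/\rho$ of $z$ and to end within $\rho h$ of it. By Donsker's theorem and compactness, this has probability at least some $\kappa(\rho)>0$, uniformly over starting points within $h/\rho$ of $z$. There are $O(T/n)=o(N)$ such stretches.

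All the requirements are met with probability at least $e^{-C\rho N-o(N)}$, where $C$ does not depend on $\rho$. When they are met, $G_t\in(4\rho+4\omega(t)/\rho)(v+[-1,1]^m)$ for every $t$, so $A$ occurs for large $n$. Also $\sigma Y_T\le C\rho N$, since $\omega(T)=0$. Thus $\limsup\Delta\le2C\rho$, and $\rho$ is arbitrary. ■

## 4. A Correspondence Property for Sliding Windows

The lemmas combine to give the main result.

**Theorem (Weak Law for Sliding Windows):** Let $p>0$ be a distribution on finitely many outcomes. Let $\Lambda\subset S$ be closed and convex, with nonempty interior and $p\notin\Lambda$. Let $n\to\infty$ and $T/n^{4/3}\to\infty$.

(a) We have $c\le\liminf\Delta\le\limsup\Delta<\infty$, and there is a constant $C$ such that

$$P\Big(\frac1T\sum_{t=0}^{T-n}I(V_t,\nu^*)>Cn^{-2/3}\ \Big|\ A\Big)\to0 .$$

(b) If $\Lambda$ is smooth at $\nu^*$, then

$$-\frac1T\ln P(A)=I^*+\frac12\Big(\frac{3\pi\sigma}n\Big)^{2/3}+o(n^{-2/3}).$$

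(c) If $\Lambda$ is smooth at $\nu^*$, then for every $r\ge1$, every bounded Lipschitz $\varphi$ on $[0,\infty)^r$ and every $\varepsilon>0$, there is a $\kappa>0$ such that for large $n$

$$P\Big(\Big|\frac1T\sum_{t=0}^{T-rn}\varphi(D_t,D_{t+n},\dots,D_{t+(r-1)n})-E\varphi(\gamma\zeta_1,\dots,\gamma\zeta_r)\Big|\ge\varepsilon\ \Big|\ A\Big)\le e^{-\kappa Tn^{-2/3}}.$$

**Proof:** Since $\Theta_0\ge0$, Lemma 2 with $\varphi=0$ and (3) give $\liminf\Delta\ge c$. Lemma 4 gives $\limsup\Delta<\infty$. In the smooth case Lemma 3 gives $\Delta\to c$, which is (b).

To finish (a), recall that $Q(V_0=\nu)\le e^{-nI(\nu,\nu^*)}$ and that $V_0$ takes at most $(n+1)^m$ values. Hence $E_Qe^{nI(V_0,\nu^*)}\le(n+1)^m$. Windows whose starting times agree modulo $n$ are independent. Jensen's inequality over the $n$ residue classes therefore gives

$$E_Q\exp\sum_tI(V_t,\nu^*)\le(n+1)^{mT/n}=e^{o(N)}.$$

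So the event $\mathcal B=\{\sum_tI(V_t,\nu^*)>C'N\}$ has $Q(\mathcal B)\le e^{-C'N+o(N)}$. By (5), $e^{-\sigma Y_T}\le e^R$ on $A$. Then (3), (6) and the Cauchy–Schwarz inequality give $P(\mathcal B\mid A)\le e^{N\Delta+o(N)}Q(\mathcal B)^{1/2}$. This tends to zero when $C'$ is large.

For (c), call an event *negligible* if, for some $\kappa>0$, its probability given $A$ is at most $e^{-\kappa N}$ for large $n$. Let $\varphi$ be a test function and $0<\varepsilon<1$. By (3), Lemma 2 and $\Delta\to c$,

$$P(\Theta_\varphi>4\varepsilon\mid A)\le e^{N\Delta-4\lambda\varepsilon N}E_Q\big[e^{-\sigma Y_T+\lambda N\Theta_\varphi};A\big]\le e^{-(\lambda\varepsilon-o(1))N}.$$

Apply this to $\varphi$ and to $-\varphi$, discarding the nonnegative second term of $\Theta$. Every bounded Lipschitz function becomes a test function after centering and scaling. So (c) holds with $g_t$ in place of $D_t$. Taking $\varphi=0$ and $r=1$ shows also that the event $T^{-1}\sum_t\min(1,|G_t^\perp|/L)>\varepsilon$ is negligible for every $\varepsilon>0$.

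By (4), replacing $g_t$ with $D_t$ changes the average in (c) by at most

$$\frac{C_\varphi}T\sum_{t=0}^{T-n}\big[\min(1,g_t/L)+\min(1,|G_t^\perp|/L)\big].$$

The second term has just been handled. For any fixed $M$ and large $n$, the first is at most $\min(1,g_t/M)$. This is a bounded Lipschitz function of $g_t$, and $E\min(1,\gamma\zeta_1/M)\le\gamma/M$. Its average therefore exceeds $2\gamma/M$ only on a negligible event. Taking $M$ large proves (c). ■

The theorem also describes the result of applying the minimum relative entropy principle to the whole process. For fixed $n$, the limit $I_n=\lim_{T\to\infty}-T^{-1}\ln P(A)$ exists by superadditivity. For a stationary law $\mu$, with marginal $\mu^T$ on $T$ trials, the relative entropy rate is

$$\bar I(\mu)=\lim_TT^{-1}I(\mu^T,p^{\otimes T})=\sup_TT^{-1}I(\mu^T,p^{\otimes T}).$$

By the variational principle (Walters [1982], Chapter 9), $I_n$ is the minimum of $\bar I(\mu)$ over stationary laws under which $V_0\in\Lambda$ almost surely.

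**Corollary:** Let $p$ and $\Lambda$ be as in the Theorem, with $\Lambda$ smooth at $\nu^*$. Then

$$I_n=I^*+\tfrac12(3\pi\sigma/n)^{2/3}+o(n^{-2/3}).$$

Let $\mu_n$ be stationary laws with $V_0\in\Lambda$ almost surely and $\bar I(\mu_n)=I_n+o(n^{-2/3})$. Then under $\mu_n$, for every $r$,

$$\Big(\frac{3n^2}{\pi^2\sigma^2}\Big)^{1/3}\big(I(V_{jn},p)-I^*\big)_{0\le j<r}\ \longrightarrow\ (\zeta_1,\dots,\zeta_r)\quad\text{in distribution.}$$

**Proof:** Part (b) holds however fast $T(n)$ grows, which gives the expansion of $I_n$. Now take $T=n^2$. Since $\mu_n(A)=1$,

$$I\big(\mu_n^T,P(\cdot\mid A)\big)=I(\mu_n^T,p^{\otimes T})+\ln P(A)\le T\bar I(\mu_n)+\ln P(A)=o(N).$$

For any event $\mathcal B$, the product $\mu_n(\mathcal B)\ln(1/P(\mathcal B\mid A))$ is at most this relative entropy plus $\ln2$. So the event in (c) has $\mu_n$-probability tending to zero. Taking expectations and using stationarity, we get

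$$E_{\mu_n}\varphi(D_0,\dots,D_{(r-1)n})\to E\varphi(\gamma\zeta_1,\dots,\gamma\zeta_r)$$

for every bounded Lipschitz $\varphi$. Finally, $h^2/\gamma=(3n^2/\pi^2\sigma^2)^{1/3}$. ■

For uniform $p$ the Corollary counts sequences. Fix $\frac12<a<1$ and consider the binary sequences with at least $an$ ones in every $n$ consecutive places. Their exponential growth rate, which is the capacity of this sliding window constraint, is

$$-a\ln a-(1-a)\ln(1-a)-\frac12\left(\frac{3\pi\sqrt{a(1-a)}}n\,\ln\frac a{1-a}\right)^{2/3}+o(n^{-2/3}).$$

The correspondence found by Brown and Smith thus survives a standing constraint, in that nearly every window of a long record shows frequencies close to $\nu^*$. In the smooth case, however, a typical window exceeds the minimum relative entropy by an amount of order $n^{-2/3}$, and the histogram of these excesses along a single record approaches the Gaudin–Mehta law. By Lemma 4, the exponent $4/3$ in the hypothesis of part (b) cannot be lowered. We have not treated records of length comparable to $n^{4/3}$. When $\nu^*$ is a corner of $\Lambda$, we have found the order of the correction but not its constant or the limit law.
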